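\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Span}[1]{\mathrm{span}\{#1\}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE\bf Systems Linearizable by a Regular Dynamic Feedback of Dimension at Most Three Are Flat at Generic Points, and Three Is Sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a system with any number of inputs which is linearizable by a regular dynamic feedback of dimension at most three, endogenous or not, is flat at generic points. The same holds for a regular linearizing feedback of any dimension whose orders at infinity are all at most one, or add up to at most two. The bound three is sharp for every number of inputs $m\geq2$.
\end{abstract}

\section{INTRODUCTION}
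\noindent
A control system
\begin{align}\label{eq:sys}
\dot x=f(x,u)
\end{align}
with $n$ states and $m$ inputs is called flat \cite{FLMR95} if there are $m$ differentially independent functions $y$ of $x$, $u$ and time derivatives of $u$, from which $x$ and $u$ can locally be recovered by differentiation. Flat systems are exactly the systems linearizable by an \emph{endogenous} dynamic feedback, i.e., by a feedback whose variables are themselves functions of $x$, $u$ and derivatives of $u$ \cite{FLMR99}. The older notion of dynamic feedback linearizability \cite{CLM89} does not impose this restriction.

Tests for linearizability by a feedback of small dimension have been developed for the endogenous case. One-fold prolongations are treated in \cite{NR17}. Gst\"ottner, Kolar and Sch\"oberl \cite{GKS21,GKS23} decide whether a two-input system is linearizable by an endogenous feedback of dimension at most two, and successive prolongations of two-input systems are studied in \cite{NRL25}. When such a test fails, a feedback of the same dimension which is not endogenous might still succeed. This leads to the question addressed here: from which dimension on can a general feedback achieve more than an endogenous one?

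Whether it ever can is one of the problems posed in \cite{FLMRopen}. The two notions are known to agree for single-input systems \cite{CLM89} and for driftless two-input systems \cite{MR94}. The counterexample of \cite{Oll98} to the differential L\"uroth problem concerns rational generators and is derived from a flat system. Statements that the two notions always agree appear in \cite{Che04,OS04,Lev11}. Read with the definitions of Section \ref{se:pre}, these statements are incompatible with Theorem \ref{thm:ex} below, whose proof is elementary and independent of the rest of the paper.

In this contribution we show that, for every $m\geq2$, the least dimension of a regular feedback which linearizes a nowhere flat system is exactly four. The main part is the lower bound. It follows from a procedure which removes the exogenous states of a linearizing feedback at generic points, however many there are, provided that the orders at infinity of the feedback are all at most one or add up to at most two. As a consequence, the tests of \cite{GKS21,GKS23} decide linearizability by \emph{every} regular feedback of dimension at most two.

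We use the codistributions of \cite{AMP95} and the rank invariants of \cite{DGM89}, and we regard the closed loop as a covering of the system, as in \cite{Che04}. The analysis of the example relies on comparing highest derivatives, a method which goes back to Hilbert \cite{Hil12} and is applied to two-input systems in \cite{AP07}.

\section{NOTATION}
\noindent
Superscripts label components, and $u_k$, $v_k$, $y_k$ denote $k$-th time derivatives. We write $y_{[k]}=(y,\ldots,y_k)$, likewise for a multi-index $R=(r_1,\ldots,r_m)$, and $\#R=r_1+\ldots+r_m$. The summation convention is used for the index $i$.

By $M$ we denote the manifold with the coordinates $x,u,u_1,\ldots$, on which every function depends on finitely many coordinates. The time derivative along \eqref{eq:sys} is $D_0$. It acts on functions and, as a Lie derivative, on one-forms. We set $\Omega=\Span{\D x,\D u,\D u_1,\ldots}$. A codistribution is integrable if it is locally spanned by differentials of functions. The symbol $\subset$ includes equality.

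\section{PRELIMINARIES}\label{se:pre}
\noindent
All data are smooth and time-invariant, and all considerations are local. Unless a point is specified, we work at generic points, where the ranks involved are locally constant.

If $y$ is a flat output and $R$ is minimal such that $x=F_x(y_{[R-1]})$ and $u=F_u(y_{[R]})$, then $\#R-n$ is the difference of $y$. Following \cite{GKS21}, the least difference of a flat output is called the difference $d$ of the system. It is the least dimension of a linearizing endogenous feedback.

A dynamic feedback of dimension $q$ has the form
\begin{align}\label{eq:fb}
\dot z=g(x,z,v)\,,\qquad u=\kappa(x,z,v)\,,
\end{align}
with $\dim(z)=q$ and $\dim(v)=m$. Let $\hat M$ be the manifold with the coordinates $x,z,v,v_1,\ldots$, and let $D$ be the time derivative along the closed loop. The feedback is \emph{regular} if $\D x,\D u,\D u_1,\ldots$ are linearly independent on $\hat M$. Codistributions on $M$ are then also regarded as codistributions on $\hat M$. The feedback is \emph{linearizing} if it is regular and the closed loop is static feedback equivalent to a controllable linear system.

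For a regular feedback, let $\delta_0=0$ and
\begin{align*}
\delta_k=km-\mathrm{rank}\big(\partial_{v_{[k-1]}}u_{[k-1]}\big)\,,\qquad k\geq1\,.
\end{align*}
Thus $n+\delta_k$ is the dimension of the intersection of $\Span{\D x,\D z}$ with
\begin{align*}
X_k=\Span{\D x,\D u,\ldots,\D u_{k-1}}\,,\qquad k\geq0\,,
\end{align*}
so that $\delta_k$ is nondecreasing and at most $q$. We define
\begin{align*}
\delta=\max_k\delta_k\,,\qquad \nu=\min\{k:\delta_k=\delta\}\,.
\end{align*}
These numbers are the sum and the maximum of the orders at infinity of the map from $v$ to $u$, cf.\ \cite{DGM89}. For instance, prolonging each input $u^j$ $\nu_j$-fold gives $\delta=\sum_j\nu_j$ and $\nu=\max_j\nu_j$.

A \emph{filtration} of $\Omega$ is an increasing sequence $(B_k)_{k\in\mathbb Z}$ of finite-dimensional codistributions with union $\Omega$ and $B_k=0$ for $k\ll0$. We call it \emph{strict} for $D_0$ if
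\begin{align*}
\omega\in B_k\quad\Longleftrightarrow\quad D_0\omega\in B_{k+1}
\end{align*}
for all $\omega\in\Omega$ and all $k$. Equivalently, $D_0B_k\subset B_{k+1}$ and the induced maps $B_k/B_{k-1}\to B_{k+1}/B_k$ are injective. These maps are linear over functions. On $\hat M$, strictness for $D$ is defined in the same way. For large $k$, each filtration below is continued by differentiation alone, so only finitely many rank conditions occur.

As in \cite{AMP95}, we extend the sequence $X_k$ to $k<0$ by
\begin{align*}
X_k=\{\omega\in X_{k+1}:D_0\omega\in X_{k+1}\}\,.
\end{align*}
By construction, $\omega\in X_k$ is equivalent to $D_0\omega\in X_{k+1}$ for all $k$. The following lemma is a dual form of the classical criterion for static feedback linearizability \cite{JR80,AMP95}. Like all the lemmas, it is proven in Section \ref{se:proofs}.

\begin{lemma}\label{lem:crit}
Let $(E_k)$ be a filtration of $\Omega$ on $M$ which is strict for $D_0$ and satisfies $X_k\subset E_k\subset X_{k+c}$ for some $c$ and all $k$. If all $E_k$ are integrable, then \eqref{eq:sys} is flat with $d\leq\dim(E_0)-n$.
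\end{lemma}

\section{ELIMINATION OF EXOGENOUS STATES}
\noindent
In the next theorem and in Corollary \ref{cor:main}, flatness is asserted on an open and dense subset of the part of $M$ covered by the closed loop.

\begin{theorem}\label{thm:main}
Let \eqref{eq:sys} admit a linearizing feedback \eqref{eq:fb}, where $n$, $m$ and $q$ are arbitrary.
\begin{enumerate}
\item If $\nu\leq1$, the system is flat at generic points, with $d\leq\delta$.
\item If $\delta\leq2$, the system is flat at generic points. For $m=2$, we also have $d\leq\delta$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ex}
For every $m\geq2$ there is a polynomial control-affine system with $m$ inputs and $m+3$ states which is not flat at any point, but admits around an equilibrium a linearizing feedback with $q=4$ and $\delta=3$.
\end{theorem}

\begin{corollary}\label{cor:main}
A system which admits a linearizing feedback of dimension $q\leq3$ is flat at generic points. For every $m\geq2$, this fails for $q=4$. If $q\leq2$, or if $m=2$ and $q\leq3$, then at generic points there is a linearizing endogenous feedback of dimension at most $q$.
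\end{corollary}

Theorem \ref{thm:ex} is proven in Section \ref{se:ex}. We now describe the construction behind Theorem \ref{thm:main}.

\subsection{Restriction of the closed loop to a slice}
\noindent
Let $y$ be a linearizing output of the closed loop, with integrator chains of lengths $r_1,\ldots,r_m$, so that $\#R=n+q$. The functions $y^j_l$ are coordinates on $\hat M$. We assign to $y^j_l$ the \emph{weight} $l-r_j+1$, and let $F_k$ be spanned by the differentials of the coordinates of weight at most $k$. Then
\begin{align*}
F_k=\Span{\D x,\D z,\D v,\ldots,\D v_{k-1}}\,,\qquad k\geq0\,,
\end{align*}
and $\omega\in F_k$ is equivalent to $D\omega\in F_{k+1}$ for all $k$. Hence
\begin{align*}
G_k=F_k\cap\Omega
\end{align*}
defines a filtration of $\Omega$ on $\hat M$ which is strict for $D$.

\begin{lemma}\label{lem:cover}
For all $k$ we have $X_k\subset G_k\subset X_{k+\nu}$. Moreover, $\dim(G_0)=n+\delta$ and $\nu\leq\delta$. Among the coordinates $y^j_l$ there are $q-\delta$ functions $\xi^i$ such that $(\xi,x,u,u_1,\ldots)$ are coordinates on $\hat M$ and, for all $k$,
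\begin{align}\label{eq:split}
F_k=G_k\oplus\Span{\D\xi^i:\ \xi^i\text{ has weight}\leq k}\,.
\end{align}
\end{lemma}

The $\xi^i$ are the exogenous states. In the coordinates of Lemma \ref{lem:cover}, we write $\partial_i=\partial_{\xi^i}$ and denote by $\D_0$ the differential with $\xi$ held fixed. On a form in $\Omega$, the operator $\partial_i$ differentiates the coefficients, and
\begin{align*}
D=D_0+h^i\partial_i\,,\qquad h^i=D\xi^i\,.
\end{align*}
By \eqref{eq:split}, $G_k$ is spanned by the forms $\D_0y^j_l$ with $y^j_l$ of weight at most $k$, and $G_k+\Span{\D\xi}=F_k+\Span{\D\xi}$ is integrable.

A \emph{slice} is a submanifold $\xi=\xi(x,u,u_1,\ldots)$ of $\hat M$. We identify it with $M$. On a slice $\xi=\mathrm{const}$, all $G_k$ are integrable. However, they are strict for $D$, whereas Lemma \ref{lem:crit} requires strictness for $D_0$. The next two lemmas deal with this discrepancy.

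\begin{lemma}\label{lem:slice}
Let $(P_k)$ be a filtration on $M$ which is strict for $D_0$. Let $(B_k)$ be a filtration on $\hat M$ which is strict for $D$ and satisfies $P_k\subset B_k\subset P_{k+1}$. Then the restriction of $(B_k)$ to any slice through a generic point is strict for $D_0$.
\end{lemma}

\begin{lemma}\label{lem:two}
If $\delta=\nu=2$, then \eqref{eq:sys} is flat at generic points. If in addition $m=2$, then $d\leq2$.
\end{lemma}

Theorem \ref{thm:main} follows from these results. If $\nu\leq1$, we apply Lemma \ref{lem:slice} with $P=X$, $B=G$ and a slice $\xi=\mathrm{const}$, and Lemma \ref{lem:crit} gives $d\leq\delta$. Since $\nu\leq\delta$, the only remaining case is that of Lemma \ref{lem:two}.

To obtain Corollary \ref{cor:main}, let $q\leq3$. If $\delta=q$, there are no exogenous states, and $y$ itself is a flat output with a difference of at most $q$. Otherwise $\delta\leq q-1\leq2$, and the second part of Theorem \ref{thm:main} applies. For $q\leq2$ we then have $\nu\leq\delta\leq1$, so the first part applies as well.

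\section{EXAMPLES}\label{se:ex}
\subsection{An exogenous state which can be removed}
\noindent
Consider the system
\begin{align*}
\dot x^1=u^1\,,\quad\dot x^2=u^2\,,\quad\dot x^3=x^1u^2-x^2u^1\,.
\end{align*}
With $\beta=x^2-z^1x^1$, apply the feedback
\begin{align*}
\dot z^1=\beta\,,\quad\dot z^2=v^2\,,\quad u^1=v^1\,,\quad u^2=z^2+z^1v^1+\beta x^1\,.
\end{align*}
For $y=(z^1,x^3+\beta x^1)$ we get $y^1_1=\beta$, $y^1_2=z^2$ and $y^2_1=\beta(x^1)^2+2z^2x^1$. So the feedback is linearizing at generic points, with $R=(3,2)$, $\delta=\nu=1$ and $\xi=z^1$. On the slice $z^1=0$, the coordinates $y^1_1$ and $y^2$ of weight $-1$ become $(x^2,x^3+x^1x^2)$, a flat output with difference one.

\subsection{An exogenous state which cannot be removed}
\noindent
We now prove Theorem \ref{thm:ex}. Consider
\begin{align}\label{eq:ex}
\begin{aligned}
&\dot x^1=x^3\,,\quad\dot x^2=x^4\,,\quad\dot x^3=u^1\,,\quad\dot x^4=u^2\,,\\
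&\dot x^5=x^3u^2-x^4u^1-3J(J+x^3)+V\,,
\end{aligned}
\end{align}
where
\begin{align*}
J=x^2x^3-x^1x^4\,,\qquad V=x^1+\big((x^1)^2+(x^2)^2\big)^3\,.
\end{align*}
For $m>2$, we add the equations $\dot x^{j+3}=u^j$, $j=3,\ldots,m$.

We abbreviate $s=x^1$ and $p=x^3$. For an arbitrary function $\alpha$, set
\begin{align}\label{eq:beta}
\beta=x^2-\alpha s\,,\qquad\varepsilon=x^4-\alpha p=\dot\alpha s+\dot\beta\,.
\end{align}
Then $J=\beta p-s\varepsilon$, and the last equation of \eqref{eq:ex} becomes
\begin{align}\label{eq:id}
\begin{aligned}
\tfrac{\D}{\D t}(x^5+\varepsilon p)={}&(\dot\alpha+A)p^2+2p\dot\varepsilon\\
&+Bp\varepsilon+C\varepsilon^2+V\,,
\end{aligned}
\end{align}
with $A=-3\beta(1+\beta)$, $B=3(1+2\beta)s$ and $C=-3s^2$.

\emph{The linearizing feedback.} Let $\alpha=z^1$ and
\begin{align}\label{eq:exfb}
\begin{aligned}
&\dot z^1=\beta(1+\beta)\,,\quad\dot z^2=z^3\,,\quad\dot z^3=z^4\,,\quad\dot z^4=v^2\,,\\
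&u^2=z^2+\alpha v^1+2\dot\alpha p+\ddot\alpha s\,,\qquad u^j=v^j\ \ (j\neq2)\,.
\end{aligned}
\end{align}
Here $\dot\alpha=\beta(1+\beta)$, $\dot\beta=\varepsilon-\dot\alpha s$ and $\ddot\alpha=(1+2\beta)\dot\beta$ are polynomials in $x$ and $z^1$. In the closed loop, $\ddot\beta=z^2$. The equation for $u^2$ and its derivatives can be solved successively for $z^2,z^3,z^4,v^2,v^2_1,\ldots$. So $(z^1,x,u,u_1,\ldots)$ are coordinates on $\hat M$. The feedback is therefore regular and has one exogenous state, i.e., $\delta=3$.

Since $\dot\varepsilon=\dot\alpha p+\ddot\alpha s+\ddot\beta$ and $3\dot\alpha+A=0$, the right-hand side of \eqref{eq:id} equals $p\,\partial_sP+C\varepsilon^2+V$ with the polynomial
\begin{align*}
P=\ddot\alpha s^2+2\ddot\beta s+(1+2\beta)\big(\dot\alpha s^3+\tfrac32\dot\beta s^2\big)\,.
\end{align*}
Put $y^1=z^1$, $y^2=x^5+\varepsilon p-P$, and $y^j=x^{j+3}$ for $j\geq3$. Then
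\begin{align*}
y^2_1=V+C\varepsilon^2-P_t\,,
\end{align*}
where $P_t$ arises from $P$ by differentiating the coefficients of the powers of $s$ with respect to time. Hence $y^2_1$ depends only on $s,\alpha,\beta,\dot\beta,z^2,z^3$. It follows that $y^1_{[5]}$ and $y^2_{[2]}$ are functions of $(x,z)$. At the origin, the linear parts of $y^1_{[6]}$ and $y^2_{[3]}$ are
\begin{align*}
(z^1,x^2,x^4,z^2,z^3,z^4,v^2)\quad\text{and}\quad(x^5,x^1,x^3,v^1)\,.
\end{align*}
Thus $y$ is a linearizing output around the origin, which is an equilibrium.

\emph{The system is not flat.} Suppose that it is flat on some open set, with a flat output $y$. Let $k$ be the highest order of a derivative of $y$ on which $(x^1,x^2)$ depends.

We may assume that $s=x^1$ depends on $y_k$. Otherwise, we replace $(x^1,x^2)$ by $(x^2,-x^1)$, and likewise $(x^3,x^4)$ and $(u^1,u^2)$. This changes the factor $J+x^3$ in \eqref{eq:ex} into $J-x^4$, and the linear term of $V$ into $-x^2$. Identity \eqref{eq:id} then holds with $A=-3\beta(\beta-\alpha)$ and modified $B$, $C$. In both cases, $A$ depends only on $\alpha$ and $\beta$, while $B$ and $C$ are polynomials in $s,\alpha,\beta$ of degrees at most one and two in $s$.

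\begin{lemma}\label{lem:ric}
Under these assumptions, on some open set there is a function $\alpha$ of $y$ and its derivatives which satisfies
\begin{align}\label{eq:ric}
3\dot\alpha+A(\alpha,x^2-\alpha x^1)=0\,.
\end{align}
\end{lemma}

Since $y$ is a flat output, $\alpha$ is a function on $M$. By \eqref{eq:ric}, $\dot\alpha$ is a function of $\alpha,x^1,x^2$. So $\alpha$ cannot depend on an input derivative, on an input, or on one of the added states, because $\dot\alpha$ would then depend on a higher derivative than $\alpha$ does.

Consequently $\dot\alpha$ is independent of $u$. Hence $\alpha$ is annihilated by $\partial_{x^3}-x^4\partial_{x^5}$, by $\partial_{x^4}+x^3\partial_{x^5}$, and by their Lie bracket $2\partial_{x^5}$. Thus $\alpha=\alpha(x^1,x^2)$. Now $\dot\alpha=x^3\partial_{x^1}\alpha+x^4\partial_{x^2}\alpha$ is independent of $x^3$ and $x^4$, so $\alpha$ is constant. But then \eqref{eq:ric} is a nontrivial relation between $x^1$ and $x^2$. This contradiction proves Theorem \ref{thm:ex}.

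\section{CONCLUSIONS}
\noindent
For every $m\geq2$, four is the least dimension of a regular feedback which linearizes a nowhere flat system. Likewise, three is the least value of $\delta$ for such a feedback. The positive results concern generic points only. We have not decided whether $\nu=2$ implies flatness when $\delta\geq3$, nor whether $q=3$ implies $d\leq3$ when $m\geq3$. We also do not claim that the number of states in \eqref{eq:ex} is minimal.

\section{PROOFS}\label{se:proofs}
\subsection*{Proof of Lemma \ref{lem:crit}}
\noindent
We choose functions index by index, starting with the lowest nonzero $E_k$. Suppose that a basis of $E_k$ is formed by the differentials of the functions chosen so far and of their derivatives, where a function chosen at the index $j$ is differentiated up to $k-j$ times. By strictness, the differentials of the next derivatives lie in $E_{k+1}$ and are independent modulo $E_k$. By integrability, the basis can be completed to one of $E_{k+1}$ by differentials of new functions.

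The number of functions chosen up to the index $k$ is $\dim(E_k/E_{k-1})$. It equals $m$ for large $k$, because $X_k\subset E_k\subset X_{k+c}$. All derivatives of these functions are independent. None of the functions is chosen after the index $1$, since $E_1\supset X_1$ generates $\Omega$ by differentiation. Finally, $\D x\in E_0$ and $\D u\in E_1$. So we have a flat output with $\#R\leq\dim(E_0)$.\hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:cover}}
\noindent
Clearly $X_k\subset F_k$ for $k\geq0$. If $k<0$ and $\omega\in X_k$, then $D^{-k}\omega\in X_0\subset F_0$, so $\omega\in F_k$. Thus $X_k\subset G_k$ for all $k$. In particular, $(X_k)$ is a filtration. By the definitions of $\delta$ and $\nu$, we have $\dim(G_0)=n+\delta$, and $\nu$ is the least $k$ with $G_0\subset X_k$.

For $j\geq1$, let $a_{k,j}$ be the dimension of the image of $G_k\cap X_{k+j}$ in $X_{k+j}/X_{k+j-1}$. Applying $D$ shows that $a_{k,j}\leq a_{k+1,j}$. On the other hand,
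\begin{align*}
\textstyle\sum_ja_{k,j}=\dim(G_k)-\dim(X_k)
\end{align*}
is nonincreasing for $k\geq0$, because $\dim(G_{k+1}/G_k)\leq m=\dim(X_{k+1}/X_k)$. So $a_{k,j}\leq a_{0,j}$ for all $k$, with equality for $k\geq0$. This gives $G_k\subset X_{k+\nu}$. From $G_0\subset G_1$ we get $a_{0,j+1}\leq a_{1,j}=a_{0,j}$, and hence $\nu\leq\delta$.

For all $k\geq0$ we now have $\dim(F_k/G_k)=q-\delta$. Go through the coordinates $y^j_l$ by increasing weight. Select a coordinate whenever its differential is independent of $\Omega$ and of the differentials already selected. This yields $q-\delta$ functions $\xi^i$ which satisfy \eqref{eq:split}. Their differentials complete $\D x,\D u,\D u_1,\ldots$ to a basis of the one-forms on $\hat M$.\hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:slice}}
\noindent
Since $P_k$ does not depend on $\xi$, we have $\partial_iP_k\subset P_k$. So $D$ and $D_0$ induce the same injective linear maps
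\begin{align*}
\sigma:P_{k+1}/P_k\to P_{k+2}/P_{k+1}\,,
\end{align*}
and these do not depend on $\xi$. If $D\omega$ or $D_0\omega$ lies in $B_{k+1}\subset P_{k+2}$, then $\omega\in P_{k+1}$. Hence, for either derivative, strictness of $(B_k)$ is equivalent to
\begin{align}\label{eq:pre}
B_k/P_k=\sigma^{-1}(B_{k+1}/P_{k+1})\qquad\text{for all }k\,.
\end{align}
This is a pointwise condition. It holds near a generic point, and therefore on any slice through it.\hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:two}}
\noindent
\emph{Step 1: An intermediate filtration.} In the proof of Lemma \ref{lem:cover}, we now have $a_{0,1}=a_{0,2}=1$. The filtration $Y_k=G_k\cap X_{k+1}$ is strict for $D$, and
\begin{align*}
X_k\subset Y_k\subset G_k\subset Y_{k+1}\,,
\end{align*}
where the first two inclusions have codimension at most one. Let $\ell\leq0$ be the least index with $G_\ell\neq Y_\ell$. Since $a_{k,2}$ is nondecreasing, for each $k\geq\ell$ there is a coordinate $\psi^k$ of weight at most $k$ with $\eta^k=\D_0\psi^k\notin Y_k$. Then
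\begin{align*}
G_k=Y_k\oplus\Span{\eta^k}\,,\quad Y_{k+1}=X_{k+1}\oplus\Span{\eta^k}\,.
\end{align*}
The forms $\partial_i\eta^k$ lie in $X_{k+2}$. Let $\rho$ be their rank modulo $Y_{k+1}$.

For $P=X$, the map $\sigma$ is injective, is independent of $\xi$, and sends the class of $\eta^k$ to a nonzero multiple of the class of $\eta^{k+1}$. So the linear relations among the $\partial_i\eta^k$ modulo $Y_{k+1}$, and in particular $\rho$, are the same for all $k\geq\ell$. For the same reason,
\begin{align}\label{eq:Deta}
D(\partial_i\eta^k)\in Y_{k+2}+\Span{\partial_i\eta^{k+1}}\quad\text{for each }i\,.
\end{align}

If $\rho=0$, then $Y_k$ is independent of $\xi$ for $k>\ell$, and by \eqref{eq:pre} for all $k$. It is thus a filtration on $M$ which is strict for $D_0$. Lemma \ref{lem:slice} with $P=Y$, $B=G$ and a slice $\xi=\mathrm{const}$, followed by Lemma \ref{lem:crit}, gives $d\leq2$. From now on, let $\rho\geq1$.

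\emph{Step 2: A slice tangent to the dynamics.} Let $j$ be the least index with $G_j\neq0$, and let $\varphi$ be a coordinate of weight $j$ with $\D_0\varphi\neq0$. At a generic point $o$ we have $D\varphi\neq0$. We also have $D_0\varphi\neq0$ there, since $\D_0D_0\varphi=D_0\D_0\varphi\neq0$ by the strictness of $(X_k)$. With the constants $c^i=h^i(o)/D\varphi(o)$, define $S$ by
\begin{align}\label{eq:S}
\xi^i-\xi^i(o)=c^i\big(\varphi-\varphi(o)\big)\,.
\end{align}
The Jacobian determinant of these equations with respect to $\xi$ is $1-c^i\partial_i\varphi$. At $o$ it equals $D_0\varphi/D\varphi\neq0$, so $S$ is a slice. It has two further properties.

First, on $S$ the forms $\D\xi^i$ are multiples of $\D_0\varphi$. So if $B\subset\Omega$ contains $\D_0\varphi$ and $B+\Span{\D\xi}$ is integrable, then $B$ is integrable on $S$. In particular, all $G_k$ are integrable on $S$.

Second, $D$ is tangent to $S$ at $o$. So for $\omega\in\Omega$,
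\begin{align}\label{eq:Z}
D_0(\omega|_S)=(D\omega-Z^i\partial_i\omega)|_S\,,\qquad Z^i(o)=0\,,
\end{align}
where $Z^i=h^i|_S-D_0(\xi^i|_S)$. In the rest of this proof, $D_0$ is always applied after restriction to $S$.

\emph{Step 3: A strict filtration on $S$.} By Lemma \ref{lem:slice} with $P=X$ and $B=Y$, the filtration $(Y_k)$ is strict for $D_0$ on $S$. Denote the induced injective maps by $\tau:Y_{k+1}/Y_k\to Y_{k+2}/Y_{k+1}$. Choose a function $\psi$ on $S$ with $G_\ell=Y_\ell\oplus\Span{\D\psi}$, and put
\begin{align*}
E_k=\begin{cases}G_k\,,&k\leq\ell\,,\\ Y_k+\Span{\D D_0^{k-\ell}\psi}\,,&k\geq\ell\,.\end{cases}
\end{align*}
Then $Y_k\subset E_k\subset Y_{k+1}$. The quotient $E_k/Y_k$ is zero for $k<\ell$ and a line for $k\geq\ell$, and $\tau$ maps each of these lines onto the next one.

By \eqref{eq:pre}, $(E_k)$ is therefore strict as soon as the map $Y_\ell/Y_{\ell-1}\to Y_{\ell+1}/G_\ell$ induced by $\tau$ is injective. By \eqref{eq:Z}, this map agrees at $o$ with the one induced by $D$. The latter is injective, because $D\omega\in G_\ell$ implies $\omega\in G_{\ell-1}=Y_{\ell-1}$. So $(E_k)$ is strict near $o$. Moreover, $\dim(E_0)=n+2$, and $E_k$ is integrable for $k\leq\ell$.

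\emph{Step 4: The obstruction to integrability.} Let $k>\ell$, and write $\eta=\eta^{k-1}$ and $\eta'=\eta^k$. Take a basis of $X_k$ which is independent of $\xi$. Let $\Theta$ be its wedge product and $\theta$ one of its elements. Since $\theta\in G_k$ and $G_k$ is spanned by $\D_0$-exact forms,
\begin{align}\label{eq:frob}
\D\theta\wedge\Theta\wedge\eta\wedge\eta'=0\,.
\end{align}
So $\D\theta\equiv\eta'\wedge\mu$ modulo $Y_k$ for some $\mu\in\Omega$.

Fix an index $i$ with $\partial_i\eta\notin Y_k$. Differentiate \eqref{eq:frob} with respect to $\xi^i$, and take the wedge product with $\partial_i\eta$. Without summation over $i$, this gives
\begin{align*}
\mu\wedge\Theta\wedge\eta\wedge\partial_i\eta\wedge\eta'\wedge\partial_i\eta'=0\,.
\end{align*}
Here $\eta,\partial_i\eta$ are independent in $X_{k+1}/X_k$, and $\eta',\partial_i\eta'$ are independent in $X_{k+2}/X_{k+1}$. Therefore
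\begin{align}\label{eq:mu}
\mu\in G_k+\Span{\partial_i\eta,\partial_i\eta'}\,.
\end{align}

If $\rho\geq2$, we can use \eqref{eq:mu} for two indices for which the four forms on the right are independent modulo $G_k$. Then $\mu\in G_k$, i.e., $\D\theta\equiv0$ modulo $Y_k$. So
\begin{align*}
Y_k+\Span{\D\xi}=X_k+\Span{\D\psi^{k-1},\D\xi}
\end{align*}
is integrable. By Step 2, $Y_k$ and hence $E_k$ are integrable on $S$ for all $k>\ell$, and Lemma \ref{lem:crit} gives $d\leq2$.

\emph{Step 5: The case $\rho=1$.} Number the $\xi^i$ so that $\partial_1\eta^\ell\notin Y_{\ell+1}$, and define on $\hat M$
\begin{align*}
H_k=\begin{cases}G_k\,,&k\leq\ell\,,\\ G_k+\Span{\partial_1\eta^{k-1}}\,,&k>\ell\,.\end{cases}
\end{align*}
Since $\partial_1\eta^{k-1}=\D_0\partial_1\psi^{k-1}$, all $H_k$ are integrable on $S$ by Step 2. From $\rho=1$, \eqref{eq:Deta} and \eqref{eq:Z} we get $D_0H_k\subset H_{k+1}$. Consider the induced maps
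\begin{align}\label{eq:gr}
H_k/H_{k-1}\to H_{k+1}/H_k\,.
\end{align}

For $k\leq\ell$ they are injective by Step 3. For $k>\ell$, the quotient $H_k/Y_k$ is a plane in $Y_{k+1}/Y_k$, and $\tau$ maps it bijectively onto the next plane. So if $k\geq\ell+2$ and $D_0\omega\in H_k$, then $\omega\in Y_k$ by the strictness of $(Y_k)$, and $\omega\in H_{k-1}$ by the injectivity of $\tau$. Thus \eqref{eq:gr} is also injective for $k\geq\ell+2$.

For $k=\ell+1$, the relation $D_0\omega\in H_{\ell+1}$ again forces $\omega\in Y_{\ell+1}$. Since $\partial_iY_{\ell+1}\subset H_{\ell+1}$, it follows from \eqref{eq:Z} that the kernel of \eqref{eq:gr} is $Q/G_\ell$, where
\begin{align*}
Q=\{\omega\in Y_{\ell+1}:D\omega\in H_{\ell+1}\}\,.
\end{align*}
This codistribution is defined on $\hat M$ without reference to $S$, so we may assume that it has constant rank near $o$. By the strictness of $(G_k)$, $\dim(Q/G_\ell)\leq1$. If $Q=G_\ell$, then $(H_k)$ is strict and Lemma \ref{lem:crit} shows that the system is flat.

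\emph{Step 6: The case $\rho=1$, $Q\neq G_\ell$.} Set $\zeta=\partial_1\psi^\ell$ and $\chi=\partial_1\psi^{\ell+1}$. Choose $\omega\in Q$ with
\begin{align}\label{eq:omega}
D\omega\equiv\D_0\zeta\mod G_{\ell+1}\,.
\end{align}
We construct on $S$ an integrable codistribution $T$ with
\begin{align}\label{eq:T}
Q+D_0G_\ell\subset T\,,\qquad H_{\ell+1}=T\oplus\Span{D_0\omega}\,.
\end{align}

Let $w$ consist of $\xi$, of $\zeta$, and of the coordinates of weight at most $\ell+1$, without repetitions. Then $\Span{\D w}=H_{\ell+1}+\Span{\D\xi}$. Let $\tilde w$ consist of $\xi$ and of the coordinates of weight at most $\ell+2$. The forms $\D_0\zeta$ and $\D_0\partial_i\zeta$ lie in $X_{\ell+2}\subset G_{\ell+2}$. So $\zeta$ and $\partial_i\zeta$, and hence also $w$, are functions of $\tilde w$. In contrast, $\D_0\chi$ lies in $X_{\ell+3}$ but not in $Y_{\ell+2}$, and thus not in $G_{\ell+2}$. So $\chi$ is independent of $\tilde w$, both on $\hat M$ and on $S$.

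Consider $\hat Y=Y_{\ell+1}+\Span{\D\xi}\subset\Span{\D w}$. By \eqref{eq:mu} with $k=\ell+1$, every vector field annihilated by $\D w$ and $\D\chi$ is a Cauchy characteristic of $\hat Y$. So $\hat Y$ is invariant under all these vector fields, and it has a basis whose coefficients with respect to $\D w$ depend only on $w$ and $\chi$ \cite[Ch.~II]{BCG91}. We write $\hat Y=\hat Y(w,\chi)$ and freeze the last argument:
\begin{align*}
\hat Y^0=\hat Y\big(w,\chi(o)\big)\,.
\end{align*}
A section of $\hat Y$ whose coefficients with respect to $\D w$ depend only on $\tilde w$ is also a section of $\hat Y^0$, because $\chi$ can be moved to $\chi(o)$ with $\tilde w$ fixed. In particular, $F_\ell+\Span{\D\xi}\subset\hat Y^0$.

Modulo $F_\ell$, the form $\omega$ is a combination of the differentials of the coordinates of weight $\ell+1$. By \eqref{eq:omega}, its coefficients equal the coefficients of the corresponding differentials of weight $\ell+2$ in
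\begin{align*}
\D_0\zeta=\D\zeta-(\partial_i\zeta)\,\D\xi^i\,.
\end{align*}
They are therefore functions of $\tilde w$. Hence $\omega\in\hat Y^0$, and so $Q\subset\hat Y^0$.

Let $T$ be spanned by $\D D_0\psi$ and the pullback of $\hat Y^0$ to $S$. The equations \eqref{eq:S} involve only $w$, and their differentials lie in $\hat Y^0$, so this pullback has constant rank. On $S$, the function $D_0\psi$ depends only on $w$, since its differential lies in $H_{\ell+1}$. At $o$ we have $T=E_{\ell+1}$, and $E_{\ell+1}=G_{\ell+1}$ there by \eqref{eq:Z}. Thus $T$ is a codistribution of corank one on the space of the variables $w|_S$. Being the annihilator of a line field, it is integrable.

We have $Q\subset T$. Let $\gamma$ be a function on $S$ with $\D\gamma\in G_\ell$. Then $\D D_0\gamma$ lies in $E_{\ell+1}=Y_{\ell+1}+\Span{\D D_0\psi}$, and $D_0\gamma$ depends only on $w$. Moving $\chi$ to $\chi(o)$ within $S$ shows that $\D D_0\gamma\in T$. Finally, $D_0\omega\in H_{\ell+1}$, and at $o$ we have $D_0\omega\equiv\D_0\zeta\not\equiv0$ modulo $G_{\ell+1}=T$. This proves \eqref{eq:T} near $o$.

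Now choose functions for the filtration $(H_k)$ as in the proof of Lemma \ref{lem:crit}, up to the index $\ell$. At the index $\ell+1$, complete the basis only to one of $T$. The differentials of the functions chosen so far and of all their derivatives span a $D_0$-invariant space. It contains $\omega$, hence $D_0\omega$, and hence $H_{\ell+1}$. The number of these functions is
\begin{align*}
\dim(T/G_\ell)=\dim(H_{\ell+1}/H_\ell)-1\,,
\end{align*}
which is the rank of \eqref{eq:gr} for $k=\ell+1$.

At each index $k\geq\ell+2$, add functions whose differentials span a complement of the image of $H_{k-1}/H_{k-2}$ in $H_k/H_{k-1}$. All remaining maps \eqref{eq:gr} are injective. So the number of functions chosen up to the index $k$ is $\dim(H_k/H_{k-1})$, which is $m$ for large $k$.

We obtain $m$ functions whose derivatives have differentials spanning $\Omega$. The derivatives up to order $k+c$ then span $X_k$, for a fixed $c$. A relation among them would limit the growth of their span to $m-1$ dimensions per order, whereas $\dim(X_k)=n+mk$. So the functions are differentially independent and form a flat output.

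\emph{Step 7: The difference for $m=2$.} Only the case $\rho=1$ is left. By Step 3 and Lemma \ref{lem:crit}, it suffices to show that $E_k$ is integrable for $k>\ell$. We have $\dim(E_k/E_{k-1})\leq2$.

For $k\geq\ell+2$, we have $H_{k-1}\subset Y_k$ and
\begin{align*}
\dim(Y_k)=\dim(E_k)-1\leq\dim(E_{k-1})+1=\dim(H_{k-1}).
\end{align*}
So $Y_k=H_{k-1}$ is integrable on $S$, and so is $E_k$.

If $Y_{\ell+1}=G_\ell$, then $E_{\ell+1}$ is integrable as well. Otherwise, $Y_{\ell+1}/G_\ell$ has dimension one and $H_{\ell+1}/G_\ell$ has dimension three. Since $\dim(H_{\ell+2}/H_{\ell+1})\leq2$, the map \eqref{eq:gr} has a kernel for $k=\ell+1$. Hence $Y_{\ell+1}=Q\subset T$, and $E_{\ell+1}=T$ is integrable.\hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:ric}}
\noindent
Write $\nabla$ for the gradient with respect to $y_k$. If a function depends only on $y_{[k]}$, its time derivative is affine in $y_{k+1}$, and the linear part is given by this gradient. Conversely, if the time derivative of a function depends only on $y_{[k+1]}$, the function depends only on $y_{[k]}$. The same holds for every other order. We shrink the domain whenever necessary. Recall that $\nabla s\neq0$.

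By \eqref{eq:ex}, the states $x^3,x^4,x^5$ depend only on $y_{[k+1]}$. The coefficients of $y_{k+2}$ in the last equation of \eqref{eq:ex} show that $\D x^5=x^3\D x^4-x^4\D x^3$ when only $y_{k+1}$ varies. Taking the exterior derivative, we see that $\nabla x^1$ and $\nabla x^2$ are linearly dependent. Define $\alpha(y_{[k]})$ by $\nabla x^2=\alpha\nabla s$, and define $\beta$ and $\varepsilon$ by \eqref{eq:beta}. Then $\varepsilon$ depends only on $y_{[k]}$.

The right-hand side of \eqref{eq:id} is now a polynomial in $y_{k+1}$ with coefficients depending on $y_{[k]}$. So $x^5+\varepsilon p$ depends only on $y_{[k]}$, and the polynomial must be affine. Its cubic part gives $\nabla\alpha=0$, and hence $\nabla\beta=0$. Its quadratic part gives
\begin{align}\label{eq:quad}
(\dot\alpha+A)\nabla s+2\nabla\varepsilon=0\,.
\end{align}
Thus $\varepsilon=\Phi(s,y_{[k-1]})$ with
\begin{align}\label{eq:Phi}
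2\Phi_s=-(\dot\alpha+A)\,.
\end{align}
For a function of $(s,y_{[k-1]})$, the subscript $s$ denotes the partial derivative, and the subscript $t$ denotes the time derivative with $s$ held fixed. So $\dot\varepsilon=\Phi_sp+\Phi_t$, and \eqref{eq:id} reduces to
\begin{align*}
\tfrac{\D}{\D t}(x^5+\varepsilon p)=(2\Phi_t+B\Phi)p+C\Phi^2+V\,.
\end{align*}
Comparing the coefficients of $y_{k+1}$, we obtain $x^5+\varepsilon p=\Psi(s,y_{[k-1]})$ and
\begin{align}\label{eq:Psi}
\Psi_s=2\Phi_t+B\Phi\,,\qquad\Psi_t=C\Phi^2+V\,.
\end{align}
These relations hold for $s=s(y_{[k]})$.

Put $\Delta=3\dot\alpha+A$ and suppose that $\Delta\neq0$. With $\varepsilon=\dot\alpha s+\dot\beta$, equation \eqref{eq:quad} reads
\begin{align}\label{eq:Delta}
\Delta\nabla s+2\big(s\nabla\dot\alpha+\nabla\dot\beta\big)=0\,.
\end{align}
The functions $\dot\alpha$ and $\dot\beta$ are affine in $y_k$. By \eqref{eq:Phi} and \eqref{eq:beta}, they are also functions of $(s,y_{[k-1]})$. There are two cases.
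\begin{enumerate}
\item If $\nabla\dot\alpha=0$, then $\Delta$ depends only on $y_{[k-1]}$. By \eqref{eq:Delta}, $s$ is affine in $y_k$. We set $\lambda=|s|$.
\item If $\nabla\dot\alpha\neq0$, then $\nabla\dot\beta=-\vartheta\nabla\dot\alpha$ for a function $\vartheta(y_{[k-1]})$, and \eqref{eq:Delta} becomes $3\Delta\nabla s+2(s-\vartheta)\nabla\Delta=0$. We set $\lambda=|s-\vartheta|$. Then $\Delta=c(y_{[k-1]})\lambda^{-3/2}$.
\end{enumerate}
In both cases we may assume that $\lambda>0$.

Let $\mathcal P_j$ be the set of finite sums of terms
\begin{align*}
c(y_{[k-1]})\,\lambda^a(\log\lambda)^b\,,\qquad a\in\tfrac12\mathbb Z\,,\ a\leq j\,,\ b\in\mathbb Z_{\geq0}\,.
\end{align*}
Partial differentiation with respect to $y_{[k-1]}$ at fixed $s$ preserves $\mathcal P_j$. For $j\geq0$, integration with respect to $s$ maps $\mathcal P_j$ into $\mathcal P_{j+1}$.

Choose a component of $y_k$ on which $s$ depends, and fix all its other components at constant values. Then $(s,y_{[k-1]})$ are coordinates, and \eqref{eq:Phi} and \eqref{eq:Psi} are identities in them. The free component of $y_k$ is affine in $s$ in the first case and affine in $\Delta$ in the second, so it belongs to $\mathcal P_1$. Therefore the operation $(\cdot)_t$ maps $\mathcal P_j$ into $\mathcal P_{j+1}$.

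In both cases $\dot\alpha\in\mathcal P_0$, so \eqref{eq:Phi} gives $\Phi\in\mathcal P_1$. Since $B\in\mathcal P_1$, the first equation in \eqref{eq:Psi} gives $\Psi_s\in\mathcal P_2$, and thus $\Psi\in\mathcal P_3$. Since $C\in\mathcal P_2$, the second equation gives $V\in\mathcal P_4$.

However, with $x^2=\alpha s+\beta$, the function $V$ is a polynomial of degree six in $\lambda$ with the leading coefficient $(1+\alpha^2)^3$. This contradicts the linear independence of the functions $\lambda^a(\log\lambda)^b$ on an interval. Hence $\Delta=0$, which is \eqref{eq:ric}.\hfill$\blacksquare$

\end{document}
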